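# The Complexity of Hamilton-Jacobi Reachability for Linear Differential Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the computational complexity of infinite-horizon reachability for two-player games with linear time-invariant dynamics, box-constrained inputs, and a polytope of state constraints. Suppose that the data are bounded by $N$ and that errors of size $1/N$ in the dynamics and the target are tolerated. Deciding whether a given state is safe is then coNP-complete for every large fixed $N$, PSPACE-complete for $N$ in unary, and EXPTIME-complete for $N$ in binary. In the last regime, every deterministic algorithm needs worst-case time exponential in the state dimension, without any complexity assumption. If the constraint polyhedron may be unbounded, approximating the value function to inverse-polynomial accuracy is PSPACE-hard already for decoupled double integrators. The same holds for the minimum discounted reward value with an inverse-polynomial discount rate. The upper bounds rest on a horizon estimate that does not depend on the dimension. The lower bounds come from simulating interactive proofs by linear games.

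## I. Introduction

Hamilton-Jacobi (HJ) reachability finds the states from which a disturbance can force a controlled system into an unsafe target [1]. The value function of this game is usually computed on a grid, whose size grows exponentially with the state dimension. Much of the work in the area tries to avoid this cost.

Akametalu, Ghosh, Fisac and Tomlin [2] introduced a minimum discounted reward (MDR) version of the problem. Its backup operator is a contraction, which opens the way to reinforcement learning, and they name high-dimensional systems as a goal. Their over-approximation of the reachable set assumes a bound $\bar\tau$ on the time at which optimal trajectories come closest to the target. This leaves two questions: how far ahead must one look, and how hard is the problem once that horizon is known?

Linear dynamics with convex constraints are the natural first case. Without a disturbance, the finite-horizon problem is a convex program. With a disturbance, scalable methods have been built on Hopf formulas [3]. Decomposition into subsystems [4] and neural approximation [5], [6] have been proposed for nonlinear dynamics as well.

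The known lower bounds leave this case unresolved. Oracle bounds for dynamic programming concern arbitrary Lipschitz data [7]. Pursuit is EXPTIME-hard when obstacles make the free space nonconvex [8], and PSPACE-completeness has been shown for robust reachability under general discrete-time dynamics [9]. For robust linear problems with convex constraints, the lower bounds we know of stop at NP- or coNP-hardness. They cover adjustable robust linear programs [10], quantified linear programs [11], systems with state-independent velocities [12], and zonotope containment [13].

We answer both questions for linear time-invariant games with box-constrained inputs and a bounded polyhedral constraint set. If that set has diameter $D$ and the disturbance is enlarged by $\epsilon$, then $\bar\tau$ can be replaced by $D/\epsilon$, whatever the dimension and the system matrix (Theorem 1). Our main result, Theorem 5, classifies the decision problem with data bounded by $N$ and tolerance $1/N$.

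| Tolerance | Complexity |
|---|---|
| constant ($N$ fixed and large) | coNP-complete |
| inverse polynomial ($N$ in unary) | PSPACE-complete |
| inverse exponential ($N$ in binary) | EXPTIME-complete |

At tolerance $2^{-O(n)}$ we obtain an unconditional lower bound of $2^{\Omega(n)}$ on deterministic running time in dimension $n$. The hard instances are damped oscillators that interact only through the constraints. With an unbounded polyhedron of position and velocity constraints, PSPACE-hardness holds for decoupled copies of the double integrator, the first benchmark in [2]. It persists under inverse-polynomial discounting (Theorem 6).

Two obstacles have to be overcome. First, convexity lets the controller mix its options, so it cannot be forced to commit to a Boolean choice. We let it bet on the disturbance's next move instead. As in binomial option hedging [14], this turns a worst-case move into a fair coin. The game becomes a game against nature [15], and probabilistic proof systems [16]–[19] make its outcome insensitive to small errors. Second, a time-invariant differential game has no turns. We create turns by letting the two players' authorities cancel exactly outside prescribed intervals.

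Section II states the problem. Section III proves the horizon estimate and the upper bounds. Section IV encodes interactive proofs in discrete games, and Section V realizes those games in continuous time. Section VI proves the main theorems, and Section VII concludes.

Throughout, $\|\cdot\|$ is the maximum norm or its induced matrix norm, and $C$ denotes absolute constants that may change from line to line.

## II. Background

### A. System Model

A *linear game* has dynamics

$$\dot x=Ax+Bu+Ed,\qquad u\in\mathcal U=[-1,1]^{n_u},\quad d\in\mathcal D=[-1,1]^{n_d},\tag{1}$$

with $x\in\mathbb R^n$. Its surface function $l$ is the minimum of finitely many affine, 1-Lipschitz *pieces*. The controller wants to remain in the constraint set $\mathcal K=\{l\ge0\}$, and the target is the complement of $\mathcal K$.

Inputs are measurable signals. The disturbance uses nonanticipative strategies $\beta$, meaning that $\beta[u]$ on $[0,t]$ depends only on $u$ on $[0,t]$.

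A *sampled strategy* for the controller is a map $d\mapsto u$, together with times $0=t_0<t_1<\cdots\to\infty$, such that $u$ on $[0,t_{j+1}]$ depends only on $d$ on $[0,t_j]$. A sampled strategy and a nonanticipative $\beta$ determine a play, one interval at a time. Any guarantee achieved by a sampled strategy is therefore a lower bound on the values defined next.

### B. Minimum Reward and Minimum Discounted Reward

Let $\xi$ be the trajectory from $x$ under $u$ and $\beta[u]$. The value function and the reachable set are

$$V(x)=\inf_\beta\sup_u\inf_{t\ge0}l(\xi(t)),\qquad \mathcal R=\{V\le0\}.$$

Restricting $t$ to $[0,T]$ defines $V_T$. With $l_L$ denoting $l$ clipped to $[-L,L]$, the MDR value of [2] is

$$Z_\lambda(x)=L+\inf_\beta\sup_u\inf_{t\ge0}e^{-\lambda t}\big(l_L(\xi(t))-L\big).$$

The discounted quantity is nonpositive, so

$$Z_\lambda(x)\ge\min\{V(x),L\}.\tag{2}$$

If the disturbance can force $l\le c$ by time $T$, where $|c|\le L$, then

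$$Z_\lambda(x)\le L-(L-c)e^{-\lambda T}.\tag{3}$$

### C. What Counts as a Solution?

Add to the right side of (1) an extra input $\nu$ with $\|\nu\|\le\epsilon$. We use the superscript $+\epsilon$ when the controller owns $\nu$, and $-\epsilon$ when the disturbance does. Both variants are linear games, and $V^{-\epsilon}\le V\le V^{+\epsilon}$.

**Definition 1.** An instance of SAFETY consists of a linear game with rational data, a rational state $x_0$, and an integer $N\ge2$. We require that $\|A\|,\|B\|,\|E\|\le N$ and that the functions $N\pm x_i$ be among the pieces of $l$. With $\epsilon=1/N$, the answer must be *safe* if $V^{-\epsilon}(x_0)>\epsilon$, and *unsafe* if $V^{+\epsilon}(x_0)<-\epsilon$. Otherwise either answer is allowed.

We use the usual conventions for promise problems. Membership in a class means that some language in the class agrees with all prescribed answers, with *safe* as "yes". Reductions must produce instances whose answer is prescribed.

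## III. A Dimension-Free Horizon

### A. Blending Finite-Horizon Strategies

The first lemma is a standard fact about differential games [20]. Its proof is short in the linear case.

**Lemma 1.** If $V_T(x)>c$, then a sampled strategy keeps $l\ge c$ on $[0,T]$.

*Proof.* Divide $[0,T]$ into intervals of length $\delta$. Consider the game in which, on each interval, the controller chooses a constant input and then the disturbance does. The outcome $\min_{t\le T}l(\xi(t))$ is continuous in these choices, so backward induction gives a value $v$ and optimal strategies.

Averaging an input over each interval, or delaying it by $\delta$, changes its primitive by $O(\delta)$. It therefore changes the trajectory on $[0,T]$ by $O(\delta)$. The disturbance can answer the averages of $u$ one interval late, which gives $V_T(x)\le v+O(\delta)$. The controller can answer the past averages of $d$, which is a sampled strategy guaranteeing $v-O(\delta)$. Take $\delta$ small. ∎

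**Lemma 2.** Let $\{l\ge c\}$ have diameter at most $D$. Suppose a sampled strategy keeps $l\ge c$ on $[0,T]$, starting from $x$. If $\epsilon>D/T$ and $c'<c$, then in the $+\epsilon$ game a sampled strategy keeps $l\ge c'$ forever.

*Proof.* Choose an integer $m$ such that $D/(m\sigma)<\epsilon$, where $\sigma=T/(m+1)$. At each time $j\sigma$, $j\ge0$, the controller starts a virtual copy of the system at $x$. It runs this copy for time $T$, using the given strategy against the actual disturbance. Call its state $\xi_j$ and its control $u_j$.

Assign piecewise linear weights to the copies. The weight $\theta_0$ equals $1$ on $[0,\sigma]$ and falls to $0$ at time $T$. For $j\ge1$, the weight $\theta_j$ rises from $0$ to $1/m$ on $[j\sigma,(j+1)\sigma]$, stays constant, and falls to $0$ on $[(j+m)\sigma,(j+m+1)\sigma]$. After time $\sigma$, exactly one weight is rising and one is falling, both at rate $1/(m\sigma)$. Hence the weights sum to one.

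By convexity, $\xi=\sum_j\theta_j\xi_j$ stays in $\{l\ge c\}$ and $u=\sum_j\theta_ju_j$ stays in $\mathcal U$. Moreover,

$$\dot\xi=A\xi+Bu+Ed+\nu,\qquad \nu=\sum_j\dot\theta_j\xi_j,\qquad \|\nu\|\le \frac{D}{m\sigma}.$$

To make the strategy sampled, apply $e^{A\delta}\nu(t-\delta)$ in place of $\nu(t)$, with $\nu=0$ at negative times. The resulting state is

$$\xi(t)-\int_{t-\delta}^te^{A(t-s)}\nu(s)\,ds.$$

For small $\delta$ the extra input is admissible and $l\ge c'$. ∎

The threshold $D/T$ cannot be lowered. The system $\dot x=-D/T$ stays in $[0,D]$ for time $T$ when started at $D$, and no extra input smaller than $D/T$ stops it.

### B. Over-Approximating the Reachable Set

For discrete-time linear systems, finite termination of the set iteration up to a tolerance was studied in [21]. Lemma 2 gives an explicit horizon in continuous time, and it takes the place of $\bar\tau$ in [2].

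**Theorem 1.** Consider a linear game whose constraint set has diameter at most $D$. For all $\lambda,\epsilon>0$,

$$\mathcal R\subseteq\big\{Z_\lambda^{-\epsilon}\le L(1-e^{-\lambda D/\epsilon})\big\}\subseteq\big\{V^{-\epsilon}\le L\lambda D/\epsilon\big\}.$$

*Proof.* The second inclusion follows from (2). For the first, take $x$ outside the middle set. Then $Z^{-\epsilon}_\lambda(x)>L(1-e^{-\lambda T})$ for some $T>D/\epsilon$, and (3) gives $V_T^{-\epsilon}(x)>0$.

By Lemmas 1 and 2, a sampled strategy keeps $l$ above a positive constant in the game where both players have an extra input of size $\epsilon$. In the original game, the controller runs this strategy and pretends that the disturbance's extra input is the negative of its own. This is well defined one sampling interval at a time. The two extra inputs cancel, so $V(x)>0$. ∎

### C. Upper Bounds

Given an instance of SAFETY, put $\epsilon=1/N$, $\delta=1/(16N^4)$ and $K=7N^2/\delta$. A *discretized game* has $K$ steps,

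$$x_{j+1}=\operatorname{rd}\big(x_j+\delta(Ax_j+Bu_j+Ed_j)\big).$$

The controller chooses $u_j$ first, and it wins if $l(x_j)\ge0$ for all $j\le K$. The inputs range over $1/(8N^2)$-dense subsets of $\mathcal U$ and $\mathcal D$. The map $\operatorname{rd}$ moves points by at most $\delta\epsilon/8$. In the *exact* discretized game, the input sets are the full cubes and $\operatorname{rd}$ is the identity. Since the number of steps is finite, one player has a winning strategy.

**Lemma 3.** If the disturbance wins a discretized game, then $V^{-\epsilon}(x_0)\le\epsilon$. If the controller wins, then $V^{+\epsilon}(x_0)\ge-\epsilon$.

*Proof.* Give the extra input to the winner. The winner converts the opponent's average input on $[j\delta,(j+1)\delta]$ into a nearby discrete move, and follows its discrete strategy.

If the winner is the controller, it plays $u_j$ on this interval, and we set $r_j=\xi(j\delta)-x_j$. If the winner is the disturbance, it plays $d_{j-1}$, with $d_{-1}=0$, and we set $r_j=\xi(j\delta)-x_j+\delta Ed_{j-1}$. In both cases the winner applies $\nu=-r_j/\delta$. Substitution gives

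$$\|r_{j+1}\|\le\int_{j\delta}^{(j+1)\delta}\|A(\xi(t)-x_j)\|\,dt+\delta\epsilon/4 .$$

Suppose that $\|r_j\|\le\delta\epsilon/2$ and $l(x_j)\ge0$, so that $\|x_j\|\le N$. On this interval, Gronwall's inequality gives

$$\|\xi(t)-x_j\|\le e^{N\delta}\delta(N^2+3N+2)\le4N^2\delta\le\epsilon/8 .$$

Since $4N^3\delta=\epsilon/4$, it follows that $\|r_{j+1}\|\le\delta\epsilon/2$. As $r_0=0$, we have $\|\nu\|\le\epsilon/2$ for as long as the discrete play continues.

If the disturbance wins, then $l(\xi(j\delta))<\delta(N+1)<\epsilon$ at the first $j$ with $l(x_j)<0$.

If the controller wins, it has a sampled strategy in the $+\epsilon/2$ game that keeps $l\ge-\epsilon/8$ for time $7N^2$. The set $\{l\ge-\epsilon/8\}$ has diameter at most $3N$, and $3N/(7N^2)<\epsilon/2$. Apply Lemma 2 with the other half of the extra input. ∎

**Theorem 2.** SAFETY is in EXPTIME for $N$ in binary, in PSPACE for $N$ in unary, and in coNP for each fixed $N$. Without a disturbance input it is in P for $N$ in unary.

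*Proof.* By Lemma 3 it is enough to find the winner of a discretized game. Take uniform grids for the states and inputs. Backward induction then takes time $N^{O(n+n_u+n_d)}$ times a polynomial in the input length. Depth-first search takes space polynomial in $N$ and the input length. Without a disturbance, the exact game is a linear program of polynomial size.

For fixed $N$ use the exact game. Let $S_j$ be the set of states from which the controller survives $j$ steps. By induction $S_j$ is a polytope, and only the vertices of $\mathcal D$ matter.

Consider a rooted tree of depth at most $j$, with edges labeled by vertices of $\mathcal D$. Call $x$ *feasible* for the tree if some choice of one control per node keeps the states at all nodes in $\mathcal K$. Every point of $S_j$ is feasible. We claim that each linear inequality valid on $S_j$ is valid on the feasible set of some such tree with at most $n+n_u+1$ children per node.

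For $j=0$ take a single node. For $j\ge1$, the set $S_j$ is the projection of a polytope in the variables $(x,u)$. Its constraints are $x\in\mathcal K$, $u\in\mathcal U$, and the inequalities defining $S_{j-1}$ evaluated at each vertex successor. This polytope misses the open half-space where the given inequality fails. By Helly's theorem, at most $n+n_u+1$ of its constraints already exclude that half-space. For each of these that comes from $S_{j-1}$, attach the tree supplied by induction, using an edge with the corresponding label. Labels may repeat. This proves the claim.

If $x_0\notin S_K$, it violates an inequality valid on $S_K$, so it is infeasible for one of these trees. For fixed $K$ the tree has polynomial size, and infeasibility is checked by linear programming. ∎

## IV. Linear Games and Interactive Proofs

### A. Stage Games

A *stage game* is given by a vector $w_0\in[-1,1]^r$ and a finite family $\mathcal F$ of affine functions on $\mathbb R^r\times\mathbb R^r$. The absolute values of the coefficients of each function, including its constant term, sum to at most one.

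At stage $j\ge1$ the disturbance chooses $d_j$, and then the controller chooses $u_j$. Together they form $w_j=(d_j,u_j)\in[-1,1]^r$. We distinguish two cases.

- The game is *winning* if the controller can ensure $\phi(w_{j-1},w_j)\ge0$ for all $j\ge1$ and all $\phi\in\mathcal F$.
- The game is *$(T,\Delta)$-losing* if the disturbance can force $\phi(w_{j-1},w_j)\le-\Delta$ for some $j\le T$ and some $\phi\in\mathcal F$, even when the $u_j$ may be arbitrary real vectors.

**Lemma 4.** If the controller wins against all sequences of vertices $d_j$, then the game is winning.

*Proof.* Replace each $d_j$ by an independent random vertex with mean $d_j$, and play the expected response to this random sequence. The constraints are affine and hold for every realization, so they hold for the expectations. ∎

Below, a coordinate $d$ chosen by the disturbance represents the bit $(1+d)/2$.

### B. Verifiers

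We describe verifiers in a form that keeps track of the dimension needed to simulate them. A *verifier of size $s$* has a working memory $c\in\{0,1\}^s$ and a delay line of $m\le s$ words. Each word has $W\le s$ bits and is read as a multiple of $2^{-W}$ in $[0,1)$. The working memory contains two designated words, $\mathrm{in}(c)$ and $\mathrm{out}(c)$, and a bit $\mathrm{acc}(c)$.

In each step a fair coin $b\in\{0,1\}$ is tossed in public, and a prover then chooses the next memory $c'$. The move is *legal* if

- it satisfies a fixed CNF formula $\Psi(c,b,c')$ with at most $s$ clauses, and
- $\mathrm{in}(c')$ equals the oldest word in the line.

The oldest word is then discarded and $\mathrm{out}(c')$ is appended. Initially the memory is $c_0$ and the line holds zeros.

The verifier *runs in time $T$* if the following hold along legal plays from the initial state. A legal move always exists, the bit $\mathrm{acc}$ never decreases, and it never changes after step $T$. The *acceptance probability* is the largest probability of reaching $\mathrm{acc}=1$ that a prover making legal moves can achieve.

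Part (a) of the next lemma is Shamir's theorem. Part (b) is a scaled-up form of the protocol of Goldwasser, Kalai and Rothblum [19]. We give its proof because the memory bound matters here.

**Lemma 5.** In each of the following cases, a language has verifiers whose acceptance probability is at least $3/4$ on members and at most $1/4$ on nonmembers. Here $k$ is the input length.

(a) If the language is in PSPACE, one can take $s$ and $T$ polynomial in $k$, with $W=1$.

(b) If the language is decidable in time $2^{O(k)}$, one can take $k\le s=O(k)$ and $T=2^{O(k)}$.

In both cases the verifier is computable in polynomial time, and only $c_0$ depends on the input beyond its length.

*Proof.* Consider a Turing machine that receives one public coin and one prover bit per step. With $S$ tape cells, one step is computed by a Boolean circuit with $O(S)$ gates. Including the gate values in $c'$ expresses the step by $O(S)$ clauses. Every language in PSPACE has a public-coin interactive proof with a polynomial-time verifier [18]. Leaving the delay line unused gives (a).

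A machine with $O(k)$ tape cells can use the line to store $m=O(k)$ words of $O(k)$ bits. By default it copies $\mathrm{in}$ to $\mathrm{out}$, so the words circulate. A rotating one-hot counter identifies the passing word. To access a word, the machine waits until this counter matches a one-hot address, and copies the word to or from a fixed tape segment. One step still takes $O(k)$ gates. For (b) it therefore suffices to give a protocol that stores $O(k)$ such words.

Take a single-tape machine for the language that halts within $2^\kappa$ steps on a cyclic tape of $2^\kappa$ cells, where $\kappa=O(k)$. Assume that it leaves its answer in cell $0$ and then stays unchanged. Let $\mathbb F$ be the field with $2^W$ elements, where $W=2\kappa+O(1)$. The verifier finds a defining polynomial by exhaustive search.

Encode cell contents, including the head and machine state, as elements of $\mathbb F$. Let $a_t:\mathbb F^\kappa\to\mathbb F$ be the multilinear extension of the tape at time $t$. The local update rule is a polynomial $R$ of constant degree, and

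$$a_t(x)=\sum_{z_1,z_2,z_3\in\{0,1\}^\kappa}\Theta(x,z_1,z_2,z_3)\,R\big(a_{t-1}(z_1),a_{t-1}(z_2),a_{t-1}(z_3)\big).\tag{4}$$

Here $\Theta$ is the multilinear extension of the indicator of $(z_1,z_2,z_3)=(x-1,x,x+1)$ modulo $2^\kappa$. A finite automaton recognizes this relation, so $\Theta$ can be evaluated as a product of $\kappa$ matrices of constant size.

The verifier maintains a claim about a linear combination of three values of $a_t$. It starts at $t=2^\kappa$ with the claim that $a_t(0)$ is the accepting symbol. By (4), each claim concerns a sum over $3\kappa$ Boolean variables of a polynomial with constant degree in each variable.

The verifier applies the sum-check protocol [17]. For each variable in turn, the prover sends the univariate partial sum. The verifier checks it against the current claim and then fixes the variable at a random field element. At the end, the prover states the three required values of $a_{t-1}$, and the verifier checks the resulting value of the summand. A random linear combination of these three statements becomes the next claim. At $t=0$ the verifier evaluates $a_0$ directly, by summing over the tape.

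A true initial claim is always accepted with an honest prover. A false claim becomes true with probability $O(1/|\mathbb F|)$ at each random choice. The total error is thus $O(\kappa2^\kappa/|\mathbb F|)\le1/4$. The protocol stores $O(\kappa)$ field elements and takes time $2^{O(\kappa)}$. ∎

### C. Turning the Disturbance into a Fair Coin

The disturbance will choose both the coins and the prover's moves. The controller holds capital $y$, bets an amount $g$ on each coin, collects fines for illegal moves, and must be able to pay one unit on acceptance.

**Theorem 3.** From a verifier of size $s$, word length $W$ and time $T$, one can compute in polynomial time a stage game with $s\le r=O(s)$ and a number $\Delta\ge(sT2^W)^{-C}$ such that:

- the game is winning if the acceptance probability is at most $1/4$;
- the game is $(T,\Delta)$-losing if the acceptance probability is at least $3/4$.

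Only $w_0$ depends on $c_0$.

*Proof.* For a bit $a$ and a number $|v|\le1$, the identity $z=av$ is equivalent to the linear constraints

$$|z|\le a,\qquad|z-v|\le1-a.\tag{5}$$

We use this standard linearization for every product below, with a new controller coordinate $z$ each time. A product with a word takes $W$ such coordinates. If (5) is violated by at most $\sigma$ and $a$ is a bit, then $|z-av|\le\sigma$ for any real $v$.

Primes denote the current stage, and unprimed variables the previous one. The disturbance chooses the current coin $b$ and the memory $c'$. The controller chooses $y'$, $g'$, pairs $(v_i',q_i')$ for $i\le m$, and a fine $f_i$ for each clause. The constraints are

$$v_1'=\mathrm{out}(c'),\qquad q_1'=\mathrm{out}(c')^2,\qquad (v'_{i+1},q'_{i+1})=(v_i,q_i),\tag{6}$$

$$f_i\le1-\ell\quad\text{for every literal $\ell$ in clause $i$ of }\Psi(c,b,c'),\tag{7}$$

$$\mathrm{acc}(c')\le y'\le y+(2b-1)g+\sum_if_i+4^W\big(q_m-2v_m\,\mathrm{in}(c')+\mathrm{in}(c')^2\big).\tag{8}$$

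Dividing by a number of order $s+4^W$ normalizes the coefficients. Initially $c=c_0$, $y=1/2$, and the other controller coordinates vanish.

A verifier state consists of the working memory and the line. For any such state, let $p$ be the largest probability of ever reaching $\mathrm{acc}=1$ by legal moves. Let $p_b$ be the largest value of $p$ over the legal successors for coin $b$, or $0$ if there are none. Then $p\ge\mathrm{acc}$ and $p\ge(p_0+p_1)/2$. The second inequality is an equality along legal plays from the initial state.

*Suppose that initially $p\le1/4$.* By Lemma 4 we may assume that the disturbance plays bits. The controller computes all products and (6) exactly. It sets $f_i=1$ for violated clauses and $f_i=0$ otherwise. At the new state it sets $y'=p$ and $g'=(p_1-p_0)/2$. All these numbers lie in $[-1,1]$.

Before each stage we have $y+(2b-1)g\ge p_b$ for both values of $b$. Initially this holds because $p_b\le2p\le1/2$, and later it holds by the choice of $y$ and $g$. So (8) is satisfied after a legal move.

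The last term of (8) equals $4^W(v_m-\mathrm{in}(c'))^2$. After an illegal move, this term or one of the fines is at least one. Hence (8) is satisfied again, and the game is winning.

*Suppose that initially $p\ge3/4$.* The average of $p_b-(2b-1)g$ over $b$ is $p$. The disturbance chooses $b$ with $p_b-(2b-1)g\ge p$, and then a legal successor attaining $p_b$.

Assume that for $T$ stages no unnormalized constraint is violated by more than $\sigma$. Each $f_i$ is then at most $\sigma$. The numbers $v_m$ and $q_m$ are within $O(m\sigma)$ of the oldest word and its square. By (8), the quantity $p-y$ decreases by at most $Cs4^W\sigma$ per stage.

Initially $p-y\ge1/4$. After $T$ stages $p=\mathrm{acc}$, so $p-y\le\sigma$. This is impossible when $\sigma$ is a small enough multiple of $1/(Ts4^W)$. Normalization gives the stated $\Delta$. ∎

## V. From Stages to Continuous Time

Fix a stage game, an integer $T\ge1$, and a rational $\Delta\in(0,1]$. We build a linear game from decoupled *cells*

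$$\dot x=(J-\mu I)x+e_2a,\qquad x\in\mathbb R^2,\qquad J=\begin{pmatrix}0&1\\-\omega^2&0\end{pmatrix},\tag{9}$$

where the scalar input $a\in[-1,1]$ belongs to one of the players. Put $S(t)=e_1^\top e^{Jt}e_2$. We treat two versions together, each with its own time unit $h$.

- **Version I, double integrators:** $\omega=0$, $\mu=0$, $h=1$, and $S(t)=t$.
- **Version II, damped oscillators:** $\omega=1$, $\mu>0$ small, $h=\pi/12$, and $S(t)=\sin t$.

### A. Creating Turns

Give a cell a reference time $\bar t$, and define its *readout* as $y(t)=e_1^\top e^{J(\bar t-t)}x(t)$. Then

$$\dot y=-\mu y+S(\bar t-t)\,a.$$

Since $S(t+h)+S(t-h)=2\cos(\omega h)S(t)$, we have

$$|S(t+h)|-2\cos(\omega h)|S(t)|+|S(t-h)|=\begin{cases}2S(h-|t|),&|t|\le h,\\0,&\text{otherwise}.\end{cases}\tag{10}$$

In Version II, the argument $t$ is first reduced modulo $\pi$ to $[-\pi/2,\pi/2]$. Let $I_0=4\int_0^hS$ be the area of one bump.

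*Phase $i$* is the interval $[2(i-1)h,2ih]$. A *port of capacity $\kappa$* for a player in this phase consists of three cells. Their reference times are the two endpoints and the midpoint of the phase. The endpoint cells belong to that player and have weight $\kappa/I_0$. The midpoint cell belongs to the opponent and has weight $2\cos(\omega h)\kappa/I_0$.

A *register* has one or two ports of its own. Its content $z$ is the weighted sum of their readouts, so

$$\dot z=-\mu z+\hat u+\hat d,\qquad|\hat u|\le P(t),\quad|\hat d|\le Q(t).\tag{11}$$

Each player can realize any measurable signal within its bound, independently for different registers.

By (10), the difference $P-Q$ is a bump of integral $\kappa$ in the phase of a controller port. It is a bump of integral $-\kappa$ in the phase of a disturbance port. In all other phases $P=Q$, and we call the register *idle*. In Version II this pattern repeats every six phases. We have $P+Q\le C$ in Version II, and $P+Q\le CT$ on $[0,6T]$ in Version I.

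The vector $w_j$ is stored in *bank $j$*, which has one register per coordinate. Stage $j$ occupies three phases.

| Phase | Registers of bank $j$ | Owner | Capacity | Purpose |
|---|---|---|---|---|
| $3j-3$ | $d$-registers | controller | 3 | clear to zero |
| $3j-2$ | $d$-registers | disturbance | 1 | write $d_j$ |
| $3j-1$ | $u$-registers | controller | 3 | write $u_j$ |

Version I has banks $0,\dots,T$. Version II has only banks $0$ and $1$, and bank $j$ means bank $j\bmod2$. This agrees with the period of its ports.

Play starts at time $0$, the end of phase $0$. At that time bank $0$ holds $w_0$ and all other registers hold zero. Cell states of size at most $C$ achieve this. Write $Y(t)x$ for the vector of register contents at time $t$, where $x$ is now the full state.

### B. Imposing the Constraints at the Right Times

A *test* is a pair $(t^*,\phi)$, where $\phi$ is an affine function of the registers that should be nonnegative at time $t^*$. Stage $j\ge1$ has two kinds of tests. At the end of its first phase, we test $z$ and $-z$ for each $d$-register of bank $j$. At the end of its third phase, we test each $\phi\in\mathcal F$ on banks $j-1$ and $j$.

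In Version I we list the tests of stages $1,\dots,T$. For each test time $t^*$, we add a controller-owned double integrator as a *clock*. Its initial state is $((t^*)^2/2,-t^*)$, and we let $\chi_{t^*}(x)$ be its position. Full acceleration gives $\chi_{t^*}=(t-t^*)^2/2$. Every input gives $\chi_{t^*}\le0$ at time $t^*$.

In Version II we list the tests of stages $1,\dots,4$. All later tests are translates of these by multiples of $2\pi$, and $Y$ is $2\pi$-periodic. We add one clock cell $x^c$ with no input, damping $\mu_0$, and initial state $e_1$. Set $\chi_{t^*}(x)=1-e_1^\top e^{-Jt^*}x^c$. Along every trajectory,

$$\chi_{t^*}=1-e^{-\mu_0t}\cos(t-t^*).$$

In both versions, define the concave function

$$\tilde l(x)=\tau+\min_{(t^*,\phi)\text{ listed}}\big[\phi(Y(t^*)x)+M\chi_{t^*}(x)\big].\tag{12}$$

The parameters are

$$\tau=\frac\Delta9,\qquad \mu=\frac{\tau}{C_1T},\qquad G=\frac{C_2T}{\tau},\qquad M=\frac{20G^2}{\tau},\qquad \mu_0=\frac{\tau}{6MT}.$$

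Here $C_1$ and then $C_2$ are chosen to be large absolute constants. In Version I, $\mu$ remains zero.

### C. Correctness

**Lemma 6.** If the stage game is winning, a sampled strategy keeps $\tilde l\ge\tau/2$ forever.

*Proof.* The controller assigns a goal $\zeta\in[-1,1]$ to each register, initially its content. Choose a small $\delta$ dividing $h$. On each sampling interval $[t_i,t_i+\delta)$, the controller applies

$$\hat u(t)=-P(t)\operatorname{sign}(z(t_i)-\zeta).$$

Put $\rho=|z-\zeta|$. If $\rho$ does not vanish in a sampling interval, then $\dot\rho\le Q-P+\mu$ there. If it does vanish, then $\rho\le CT\delta$ at the end of the interval. Let $\eta=CT\delta+2\mu$, which we can make at most $\tau/(24T)$. Over one phase with a fixed goal, $\rho$ is therefore replaced by at most

$$\begin{cases}\max\{\rho-3,0\}+\eta&\text{in a controller phase},\\ \rho+1+\eta&\text{in a disturbance phase},\\ \rho+\eta&\text{in an idle phase}.\end{cases}\tag{13}$$

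During the first two phases of stage $j$, the $d$-registers of bank $j$ have goal zero. The controller then defines $d_j$ as their contents clipped to $[-1,1]$, and makes $d_j$ their goal. It computes $u_j$ from the winning strategy and makes $u_j$ the goal of the $u$-registers. Goals are kept until the register is reused.

We apply (13) inductively. Every controller phase starts with $\rho\le3$ and ends with $\rho\le\eta$. The $d$-registers are then within $2\eta$ of $d_j$ once it has been written. Each register of bank $j$ is within $6\eta$ of its goal at the ends of stages $j$ and $j+1$. In Version II it is also within $6\eta$ when it is next reused. In Version I an unused register drifts by at most $3T\eta\le1$. So in both versions the next controller phase again starts with $\rho\le3$. Consequently every test has value at least $-6\eta$ at its own time.

It remains to treat the other times. In Version I, the controller accelerates all clocks fully, and after stage $T$ its other inputs are arbitrary. Fix a listed test and put $\theta=|t-t^*|$. In Version II, let $\theta$ be instead the distance from $t$ to $t^*+2\pi\mathbb Z$. We claim that

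$$\phi(Y(t^*)x(t))\ge-6\eta-G(\theta+\theta^2),\qquad \chi_{t^*}(x(t))\ge\theta^2/10.\tag{14}$$

In Version I, the cell velocities at time $t^*$ and the differences $|\bar t-t^*|$ are at most $CT$, and accelerations are at most one. Hence $Y(t^*)x(t)$ differs from $Y(t^*)x(t^*)$ by at most $C(T\theta+\theta^2)$. This gives (14).

In Version II, all cell states and their derivatives are bounded by $C/\mu$. If $\theta<h$, the nearest point of $t^*+2\pi\mathbb Z$ is nonnegative, because test times are multiples of $2h$. It is therefore an actual test time, and the derivative bound applies. If $\theta\ge h$, the bound on the states suffices. Finally, $\chi_{t^*}\ge\min\{1,1-\cos\theta\}\ge\theta^2/10$.

Since $M\ge20G$, the bounds (14) show that every piece of $\tilde l$ is at least

$$\tau-6\eta-G\theta+\frac{M\theta^2}{20}\ \ge\ \tau-6\eta-\frac{5G^2}{M}\ \ge\ \frac\tau2.\qquad∎$$

**Lemma 7.** If the stage game is $(T,\Delta)$-losing, a nonanticipative strategy forces $\tilde l\le-2\tau$ by time $6T$.

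*Proof.* The disturbance defines $u_j$ as the contents of the $u$-registers at the end of stage $j$. It obtains $d_j$ from its strategy in the stage game.

On an idle register it plays $\hat d=-\hat u$. In its own phase it plays $\hat d=-\hat u+(Q-P)d_{j,i}$, where $d_{j,i}$ is the coordinate being written. In controller phases it plays zero. These inputs are admissible and nonanticipative.

In Version II, all contents are bounded by $CT$ up to time $6T$. Damping therefore changes a content by at most $C\mu T\le\tau$ over two stages. In Version I there is no damping.

Suppose that all clearing tests up to stage $T$ exceed $-4\tau$. At the end of each stage $j\le T$, the banks $j-1$ and $j$ are then within $5\tau$ of $w_{j-1}$ and $w_j$. Some test from $\mathcal F$ is thus at most $-\Delta+5\tau=-4\tau$.

So in every case some test is at most $-4\tau$ at its own time $t\le6T$. At that time $M\chi_{t^*}\le6MT\mu_0=\tau$, and (12) gives $\tilde l\le-2\tau$. ∎

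**Theorem 4.** From a stage game with rational data and parameters $T,\Delta$, one can construct a rational linear game, a state $x_0$, and a number $\epsilon\in(0,1/2]$ with the following properties.

1. If the stage game is winning, a sampled strategy keeps $l\ge\epsilon$ forever.
2. If it is $(T,\Delta)$-losing, the disturbance forces $l\le-\epsilon$ by time $6T$.
3. We have $\|x_0\|\le1/\epsilon\le(2T/\Delta)^C$. The number $\epsilon$ depends only on $T$ and $\Delta$, and only $x_0$ depends on $w_0$.

The dynamics can be $O(rT)$ decoupled double integrators, constructed in polynomial time for $T$ in unary. They can also be $O(r)$ decoupled oscillators with damping rates in $[\epsilon,1]$, constructed in polynomial time for $T$ in binary.

*Proof.* The pieces of $\tilde l$ have Lipschitz constants at most $C(T+M)$. Divide $\tilde l$ by twice this bound, and apply Lemmas 6 and 7. All parameters and their inverses are polynomially bounded in $2T/\Delta$, so a suitable $\epsilon$ exists with a factor of two to spare.

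The data of Version I are rational. In Version II, round $x_0$ and the coefficients of $l$ to $O(\log(2rT/\Delta))$ binary places, and keep the same strategies as maps between input signals. The cells are stable and their states are bounded by $C/\mu$, so this rounding changes $l$ along every trajectory by less than the spare margin. ∎

## VI. The Complexity of Reachable Sets

### A. Three Regimes

We can now prove the main result.

**Theorem 5.** SAFETY is

1. coNP-complete for every sufficiently large fixed $N$,
2. PSPACE-complete when $N$ is given in unary,
3. EXPTIME-complete when $N$ is given in binary.

Moreover, there is a constant $c>0$ such that no deterministic Turing machine solves SAFETY in time $2^{cn}$ times a polynomial in the input length, even on instances with $N\le2^{n/c}$. All the lower bounds hold for decoupled damped oscillators.

*Proof.* The upper bounds are Theorem 2.

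For the lower bounds, take the oscillator game of Theorem 4 and any integer $N\ge8/\epsilon^2$. An extra input of size $1/N$ changes the state by at most $\sqrt2/(N\epsilon)\le\epsilon/4$ at all times. All states remain bounded by $3/\epsilon$, so the added pieces $N\pm x_i$ stay above one. Each player can keep its strategy and ignore the extra input. Since $3\epsilon/4>1/N$, winning stage games give safe instances and $(T,\Delta)$-losing ones give unsafe instances.

*Fixed $N$.* By the PCP theorem [16], there is a rational $\gamma\in(0,1)$ for which it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment violates at least a fraction $\gamma$ of the clauses.

Let the disturbance choose an assignment at each stage. Let the controller choose fines as in (7), and require their average to be at least $\gamma$. Divide all constraints by two. For formulas of the second kind the game is winning, by Lemma 4. A satisfying assignment makes it $(1,\gamma/4)$-losing. Thus $\epsilon$ is an absolute constant.

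*Unary $N$.* Combine Lemma 5(a) with Theorems 3 and 4. Then $N$ is polynomial in the input length, and members of the language correspond to unsafe instances. PSPACE is closed under complement.

*Binary $N$.* Use Lemma 5(b) instead. A language decidable in time $2^{O(k)}$ reduces in polynomial time to instances with

$$k\le n\le C_0k,\qquad N\le2^{C_0k},$$

where $C_0$ depends only on the language. Padding and complementation give EXPTIME-hardness.

By the time hierarchy theorem [22], some language is decidable in time $O(2^{3k})$ but not in time $O(2^{2k})$. Take $c=1/C_0$ for this language. An algorithm of the excluded kind would decide it in time $2^kk^{O(1)}$, a contradiction. ∎

With $N$ in unary, Theorems 2 and 5 show that adding a disturbance moves the problem from P to PSPACE-complete.

### B. Double Integrators

**Theorem 6.** Consider games made of decoupled double integrators $\ddot q_i=a_i$, where each input $a_i\in[-1,1]$ belongs to one player. The constraint set is a possibly unbounded polyhedron in the positions and velocities. Let $L=1$, let $N$ be given in unary, and let $\|x_0\|\le N$. It is PSPACE-hard to distinguish

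$$Z_\lambda(x_0)\ge1/N\ \text{ for all }\lambda\in[0,1/N]\qquad\text{from}\qquad Z_\lambda(x_0)\le-1/N\ \text{ for all }\lambda\in[0,1/N].$$

In particular, approximating $V(x_0)$ with error less than $1/N$ is PSPACE-hard.

*Proof.* Combine Lemma 5(a), Theorem 3, and the double integrator version of Theorem 4. Put $N=\lceil24T/\epsilon\rceil$. In the winning case, (2) gives $Z_\lambda(x_0)\ge\epsilon$. In the losing case, (3) gives

$$Z_\lambda(x_0)\le1-(1+\epsilon)e^{-6\lambda T}\le-\epsilon+12\lambda T\le-\epsilon/2.\qquad∎$$

The theorem also holds with the signed distance to the target, in the maximum norm, in place of $l$. That distance has the same sign as $l$ and at least the same magnitude.

### C. Learning Reachable Sets

The input of the simulated verifier enters only through the initial state. The hardness therefore applies to representations of the value function, however long they take to train.

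**Corollary 1.** Assume $\mathrm{PSPACE}\not\subseteq\mathrm{P/poly}$. There is a sequence of games as in Theorem 6, with description length and $N_k$ polynomial in $k$, that has the following property. For any rates $\lambda_k\in[0,1/N_k]$, no family of ReLU networks with rational weights and polynomial description length approximates $Z_{\lambda_k}$ on $[-N_k,N_k]^n$ with uniform error less than $1/N_k$.

*Proof.* Apply the reduction of Theorem 6 to a PSPACE-complete language. The game depends only on the input length $k$. The sign of the network at $x_0$ can be evaluated in polynomial time and decides the language. The networks would thus serve as polynomial advice. ∎

The same proof covers any polynomial-size representation that can be evaluated in polynomial time. If evaluation may call an NP oracle, such as a mixed-integer feasibility solver, the conclusion holds under the assumption $\mathrm{PSPACE}\not\subseteq\mathrm{P^{NP}/poly}$.

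## VII. Conclusions and Future Work

For linear games with a bounded polyhedral constraint set, the horizon needed at tolerance $\epsilon$ is $D/\epsilon$, independently of the dimension. This gives the discounted formulation a guaranteed over-approximation and places the problem in PSPACE at inverse-polynomial tolerance. The problem is also complete for that class, because a disturbance playing against a convex controller can act as the prover in an interactive proof. At inverse-exponential tolerance, deterministic algorithms need time exponential in the dimension.

These are worst-case results, and Corollary 1 concerns uniform error. They do not rule out good approximations on typical states, or fast methods for more structured constraints. We do not know whether double integrators remain hard when only positions are constrained, or when the constraint set is bounded. For systems with $O(n)$ inputs, there is also a gap between the lower bound $2^{\Omega(n)}$ and the cost $N^{O(n)}$ of a grid.
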